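# Learning Monotone Markov Decision Processes from a Simulator: Near-Minimax Sample Complexity on Every Finite Partial Order

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many control problems, including edge processing on battery-operated devices, a better state yields better rewards and better next states. This work determines, up to logarithmic factors, how many samples such an order saves in the worst case. The setting is a discounted Markov decision process on any finite partial order with at least three states. It has $A\ge2$ actions, horizon $H=1/(1-\gamma)\ge4$, monotone rewards in $[0,1]$ and stochastically monotone transitions, and it is accessed through a simulator. For $\varepsilon$ below an absolute constant, the minimax number of samples needed to learn an $\varepsilon$-optimal policy is $\tilde\Theta(A\,d_kH^3/\varepsilon^2)$. Here $k=\lceil H^2/\varepsilon\rceil$ and $d_k$ is the largest size of a union of $k$ antichains. The upper bound is attained by a model-free method that combines an order projection with adaptive bisection of chains. Learners that fix their queries in advance need, in the worst case, as many samples as with no order at all, up to logarithmic factors.

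## KEYWORDS

Monotone MDP, Reinforcement Learning, Sample Complexity, Ordered Q-learning, Greene–Kleitman Theorem

## 1 INTRODUCTION

A device that harvests energy and processes sensed data is better off with a fuller battery and with fresher information. Similar orders appear in storage, maintenance and inventory problems [2, 3]. They are usually known long before the transition probabilities are, so it is natural to supply them to a learning algorithm.

Fox, De Pellegrini and Altman [1] do so with Ordered Q-learning (OQL). After each update, OQL corrects the estimates at all comparable states in order to restore monotonicity. They study its asymptotic convergence and observe in experiments that it learns faster than Q-learning. This leaves open how much an order can accelerate learning, which property of the order matters, and whether the correction step alone delivers the gain.

The reference point is a Markov decision process (MDP) with no structure. With $n$ states, $A$ actions and horizon $H=1/(1-\gamma)$, an $\varepsilon$-optimal policy costs $\tilde\Theta(AnH^3/\varepsilon^2)$ simulator calls [6–8].

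**Main contribution.** This work considers MDPs with monotone rewards and transitions on an arbitrary finite partial order. For $n\ge3$, $A\ge2$, $\gamma\ge3/4$ and small $\varepsilon$, the minimax cost is shown to be

$$\tilde\Theta\Big(\frac{A\,d_k\,H^3}{\varepsilon^2}\Big),\qquad k=\Big\lceil\frac{H^2}{\varepsilon}\Big\rceil .$$

The number of states is thus replaced by the Greene–Kleitman number $d_k$, the largest size of a union of $k$ antichains. On a chain with at least $k$ states the cost is $\tilde\Theta(AH^5/\varepsilon^3)$, and $n$ enters only through logarithms. If no chain has more than $k$ states, the order saves at most logarithmic factors in the worst case.

Two further lower bounds delimit the result. First, a learner that fixes its queries in advance pays the unstructured price, whatever projection it applies. Second, the formula fails if only the optimal Q-function is assumed monotone: a chain may then require $\Omega(H^7/\varepsilon^3)$ samples.

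Sec. 2 reviews earlier work, and Sec. 3 gives the model and the main theorem. Sec. 4 proves the upper bound and Sec. 5 the lower bounds. Sec. 6 applies them to the edge device of [1].

**Table 1: Main notation.**

| Symbol | Meaning |
|---|---|
| $(\mathcal S,\le)$, $n$ | ordered state space and its size |
| $\mathcal A$, $A$ | action set and its size |
| $\gamma$, $H$ | discount factor and horizon $1/(1-\gamma)$ |
| $\varepsilon$, $k$ | accuracy and $\lceil H^2/\varepsilon\rceil$ |
| $d_j$ | largest size of a union of $j$ antichains |
| $\mathcal Tv$ | backup $r+\gamma Pv$, a function of $(s,a)$ |
| $\sigma_v(s,a)$ | standard deviation of $v(s')$ for $s'\sim p(\cdot\mid s,a)$ |

## 2 RELATED WORKS

Order projections were used before OQL by Papadaki and Powell [4], by Kunnumkal and Topaloglu [5] and by Jiang and Powell [3]. The guarantees in this line of work are asymptotic. Halman et al. [9] obtain approximation schemes for finite-horizon monotone programs with a scalar state by storing a value function at a few points found by binary search. Halman [10] extends these schemes to sampled noise. The use of a chain decomposition to save labels is known from active monotone classification [11]. None of these works determines the minimax cost of control on a general order.

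Other structures studied in reinforcement learning include state aggregation [12], information orders on policies [13] and monotonicity of the optimum in the input distributions [14]. These assumptions differ from the one made here.

Several ingredients below are borrowed. The outer loop of the algorithm, with increasing lower estimates and variance reduction, follows Sidford et al. [7]. The total variance bound is that of [6]. The counters placed on a binary tree resemble those of the q-digest [15]. The combinatorics comes from Greene and Kleitman [16], and Lemma 7 is a weak form of Frank's theorem on orthogonal families [17].

The new steps are the reuse of a small set of sampled states over $\Theta(H)$ iterations, the transfer of variance bounds to states that are never sampled, and the hard instances of Sec. 5.3.

## 3 SYSTEM MODEL

The state space is a finite partially ordered set $(\mathcal S,\le)$ known to the learner. A *chain* is a set of pairwise comparable states, and an *antichain* is a set of pairwise incomparable states.

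A *query* at $(s,a)$ returns a fresh pair $(R,s')$, where $R\in[0,1]$ has mean $r(s,a)$ and $s'\sim p(\cdot|s,a)$. Write $Pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$. The value of a stationary, possibly randomized policy $\pi$ is $v_\pi$. The optimal value function and Q-function are $v_*$ and $q_*$. All values lie in $[0,H]$.

For distributions on $\mathcal S$, write $\mu\preceq\nu$ if $\mu v\le\nu v$ for every nondecreasing function $v$. The MDP is *monotone* if, for all $a$ and all $s\le s'$,

$$r(s,a)\le r(s',a)\qquad\text{and}\qquad p(\cdot|s,a)\preceq p(\cdot|s',a). \tag{1}$$

The second condition is inequality (36) in the convergence analysis of [1]. By (1), $\mathcal Tv(\cdot,a)$ is nondecreasing whenever $v$ is.

### 3.1 Sample Complexity

Let $N_*$ be the least $N$ for which some learner, on every monotone MDP, makes at most $N$ queries and with probability at least $9/10$ returns a policy $\pi$ with $v_\pi\ge v_*-\varepsilon$ at all states. Queries can simulate a trajectory, so lower bounds on $N_*$ also apply to learners that follow trajectories.

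Let $d_j$ be the largest size of a subset of $\mathcal S$ containing no chain of $j+1$ states, with $d_0=0$. Such subsets are exactly the unions of $j$ antichains, so $d_{i+j}\le d_i+d_j$. The Greene–Kleitman theorem [16] states that

$$d_k=\min_{\mathcal C}\sum_{C\in\mathcal C}\min\{|C|,k\}, \tag{2}$$

where $\mathcal C$ ranges over the partitions of $\mathcal S$ into chains. A minimizer can be computed by a minimum cost flow [17].

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde also hides powers of $\ln(nAH/\varepsilon)$.

**THEOREM 1 (MINIMAX SAMPLE COMPLEXITY).** *There is an absolute constant $c_0>0$ such that, for every partial order with $n\ge3$, every $A\ge2$, $3/4\le\gamma<1$ and $0<\varepsilon\le\min\{1,c_0H\}$,*

$$\Omega\Big(\frac{A\,d_kH^3}{\varepsilon^2(1+\ln k)}\Big)\le N_*\le O\Big(\frac{A\,d_kH^3}{\varepsilon^2}\ln^4\frac{nAH}{\varepsilon}\Big),\qquad k=\Big\lceil\frac{H^2}{\varepsilon}\Big\rceil .$$

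The two inequalities follow from Theorems 2 and 3.

**Structural properties.** The upper bound uses two facts on variances. The first says that the variance can increase along the order only if the backup increases as well.

**LEMMA 1.** *Let the MDP be monotone, $\gamma\ge1/2$, and $v:\mathcal S\to[0,H]$ nondecreasing. For $s\le\hat s$ put $\Delta=\mathcal Tv(\hat s,a)-\mathcal Tv(s,a)$. Then*

$$\sigma_v(\hat s,a)\le\sigma_v(s,a)+2\sqrt{H\Delta}.$$

PROOF. Let $\mu=Pv(s,a)$. The map $x\mapsto2Hx-(x-\mu)^2$ is nondecreasing on $[0,H]$. Applying (1) to its composition with $v$ gives

$$\sigma_v^2(\hat s,a)\le P(v-\mu)^2(\hat s,a)\le\sigma_v^2(s,a)+2H\big[Pv(\hat s,a)-Pv(s,a)\big].$$

The rewards are monotone, so the bracket is at most $\Delta/\gamma\le2\Delta$. □

**LEMMA 2 (cf. [6]).** *Let $\pi_*$ be a deterministic optimal policy, $P_*$ its transition matrix, and $\sigma_*(s)=\sigma_{v_*}(s,\pi_*(s))$. Then $(I-\gamma P_*)^{-1}\sigma_*\le\sqrt3\,H^{3/2}$.*

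PROOF. With $r_*$ the reward vector of $\pi_*$, one has $(P_*v_*)^2\ge(v_*-r_*)^2\ge v_*^2-2H$ and $P_*v_*^2\le\gamma P_*v_*^2+H$. Hence $\sigma_*^2\le3H-(I-\gamma P_*)v_*^2$, and so $(I-\gamma P_*)^{-1}\sigma_*^2\le3H^2$. The rows of $(I-\gamma P_*)^{-1}$ are nonnegative and sum to $H$. The claim follows from the Cauchy–Schwarz inequality. □

## 4 LEARNING THE OPTIMAL POLICY

Value iteration tolerates an error of order $\varepsilon/H$ per step. At that resolution, a monotone function with range $[0,H]$ has about $k$ distinct values on a chain, and binary search can locate them. Their positions move during the iteration, however, and searching afresh at each of $\Theta(H)$ steps may visit $\Theta(Hk)$ states. The method below refines an interval only when its error *accumulated over the steps* becomes large.

### 4.1 Bisection Q-learning

Fix a chain partition $\mathcal C$ attaining (2) and a failure probability $\delta\in(0,1)$. Set

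$$D=\lceil\log_2(n+1)\rceil,\quad J=\lceil\log_2(H/\varepsilon)\rceil,\quad T=\lceil10H\rceil,\quad\Lambda=\ln(6nAJT/\delta),$$

$$\theta=\frac\varepsilon D,\quad\beta=\frac{\varepsilon}{40H^{3/2}},\quad m_1=1+\lceil2\Lambda/\beta^2\rceil,\quad m_2=\lceil200H^2\Lambda\rceil .$$

**Algorithm 1** Bisection Q-learning (BQL)

```
Q ← 0
for phase i = 0, …, J−1
    u ← H/2^i;  v⁰ ← max_a Q(·,a);  set all credits to 0
    for step t = 0, …, T−1
        v ← max_a Q(·,a)                (kept fixed during the step)
        for each chain C of the partition and each action a
            REFINE(C, a, 0, H)
return a policy that is greedy for Q

REFINE(I, a, lo, hi)
    if I is empty, return
    credit(I,a) ← credit(I,a) + hi − lo
    if credit(I,a) ≤ θ, return
    ŝ ← lower median of I;  y ← label of (ŝ,a), given by (3)
    Q(s,a) ← max{Q(s,a), y} for all s ≥ ŝ in the whole state space
    z ← min{hi, max{lo, y}}
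    REFINE({s ∈ I : s < ŝ}, a, lo, z)
    REFINE({s ∈ I : s > ŝ}, a, z, hi)
```

The update of $Q$ is the upward half of the OQL projection. It keeps $Q(\cdot,a)$, and hence $v$, nondecreasing on $\mathcal S$.

A *label* is a lower estimate of $\mathcal Tv(\hat s,a)$. It uses two batches of queries at $(\hat s,a)$.

- The *reference batch* has $m_1$ queries. It is drawn when the pair is first labeled in a phase, and is kept for that phase. Let $\bar Y$ and $\hat\sigma^2$ be the sample mean and the unbiased sample variance of $Y=R+\gamma v^0(s')$.
- The *step batch* has $m_2$ fresh queries. Let $\bar Z$ be the sample mean of $(v-v^0)(s')$.

The label is

$$y=\bar Y-\beta\hat\sigma-2H\beta^2+\gamma\bar Z-\frac{u}{20H}. \tag{3}$$

### 4.2 Performance

Define $o_t(s,a)=0$ if $(s,a)$ is labeled at step $t$. Otherwise the recursion stops at an interval containing $s$, and $o_t(s,a)$ is the value of $hi-lo$ in that call.

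**LEMMA 3.** *In each phase, whatever the values of the labels:*

*i. at most $11D^2A\,d_k$ distinct pairs are labeled;*

*ii. $\sum_{t<T}o_t(s,a)\le\varepsilon$ for every $(s,a)$.*

PROOF. Fix a chain $C$ and an action. The nonempty intervals that can occur form a fixed binary tree with at most $D$ levels. Each state of $C$ is the median of exactly one of them.

i. Every call has $lo\le hi$, and its two subcalls split the quantity $hi-lo$. One step therefore adds at most $H$ to the total credit of each level. At most $TH/\theta\le11Dk$ intervals per level can exceed the threshold during the phase. So at most $\min\{|C|,11D^2k\}$ states of $C$ are labeled. Sum over chains and actions and use (2).

ii. At most $D$ intervals contain $s$. Each receives total credit at most $\theta$ over the steps in which the recursion stops there. □

Define

$$\mathrm{err}(s,a)=2\beta\sigma_{v_*}(s,a)+\beta(1+2u)+8H\beta^2+\frac{u}{10H}.$$

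The next lemma is proved in Appendix A. It controls the error at $s$ by the variance at $s$ itself, although the samples are taken at $\hat s$. This is what allows the use of Lemma 2.

**LEMMA 4.** *With probability at least $1-\delta$, the following holds at every step at which*

$$0\le v^0\le v\le v_*\le v^0+u. \tag{4}$$

*Each label $y$ of a pair $(\hat s,a)$ satisfies*

*i. $y\le\mathcal Tv(\hat s,a)$;*

*ii. $y\ge\mathcal Tv(s,a)-\mathrm{err}(s,a)$ for all $s\le\hat s$.*

**THEOREM 2.** *Let the MDP be monotone, $1/2\le\gamma<1$ and $0<\varepsilon\le1$. BQL makes $O(A\,d_kH^3\varepsilon^{-2}D^2J\Lambda)$ queries. With probability at least $1-\delta$, its policy is $\varepsilon$-optimal at all states.*

PROOF. A labeled pair costs at most $m_1+Tm_2=O(H^3\Lambda/\varepsilon^2)$ queries per phase, so the count follows from Lemma 3.i. For the rest of the proof, assume the event of Lemma 4.

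*Lower estimates.* Call $Q$ *safe* if $Q\le\mathcal Tv$ for $v=\max_aQ(\cdot,a)$. A greedy policy $\pi$ then satisfies $v\le r_\pi+\gamma P_\pi v$, and iterating gives

$$v\le v_\pi\le v_*. \tag{5}$$

The initial $Q=0$ is safe and has $v_*-v\le H$. It suffices to show that a phase which starts with $Q$ safe and $v_*-v^0\le u$ ends with $Q$ safe and $v_*-v\le u/2$. After $J$ phases, (5) then proves the theorem.

Let $Q_t$ and $v_t$ be the estimates at the start of step $t$, and $Q_T$ and $v_T$ those at the end of the phase. They are nondecreasing in $t$. If $Q_t$ is safe, then (4) holds at step $t$. Any label written at $(s,a)$ comes from some $\hat s\le s$, so it satisfies $y\le\mathcal Tv_t(\hat s,a)\le\mathcal Tv_t(s,a)$. Hence $Q_{t+1}\le\mathcal Tv_t\le\mathcal Tv_{t+1}$, and $Q_{t+1}$ is safe.

*One step.* At the start of every call of step $t$, all $s\in I$ satisfy

$$Q(s,a)\ge lo\qquad\text{and}\qquad hi\ge\mathcal Tv_t(s,a)-\mathrm{err}(s,a).$$

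This is clear at the root. It passes to the lower subcall because $z\ge\min\{y,hi\}$ and Lemma 4.ii applies. It passes to the upper subcall because $z\le\max\{y,lo\}$ and $y$ has been propagated to all $s\ge\hat s$. Together with Lemma 4.ii for the labeled pairs, this gives

$$Q_{t+1}\ge\mathcal Tv_t-\mathrm{err}-o_t. \tag{6}$$

*One phase.* Let $g_t=v_*-v_t$, and evaluate $\mathrm{err}$ and $o_t$ at the action of $\pi_*$. By (6),

$$g_{t+1}\le\gamma P_*g_t+\mathrm{err}+o_t .$$

Average over $0\le t<T$ and put $\bar g=T^{-1}\sum_{t=1}^Tg_t$. Since $0\le g_t\le u$, Lemma 3.ii gives

$$\bar g\le\gamma P_*\bar g+\mathrm{err}+\frac{u+\varepsilon}{T}.$$

The sequence $g_t$ is nonincreasing, so $g_T\le\bar g$. Apply $(I-\gamma P_*)^{-1}$ and Lemma 2, and use $\varepsilon\le\min\{1,u\}$:

$$\begin{aligned}g_T&\le2\sqrt3\,\beta H^{3/2}+H\beta(1+2u)+8H^2\beta^2+\frac u{10}+\frac{H(u+\varepsilon)}T\\&\le(0.087+0.075+0.005+0.1+0.2)\,u<\frac u2 .\qquad\square\end{aligned}$$

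## 5 LOWER BOUNDS

Sections 5.1–5.3 assume $A\ge2$, $\gamma\ge1/2$ and $0<\varepsilon\le c_1H$, where $c_1$ is a sufficiently small absolute constant.

### 5.1 Hard Families

Let $G\subseteq\mathcal S$ be nonempty. A *family on $G$ with divergence $\kappa$* is a set of monotone MDPs indexed by $\omega\in(\mathcal A\cup\{\star\})^G$, with the following properties.

- All members have the same deterministic rewards.
- The transition law at $(s,a)$ is $p^1_s$ if $s\in G$ and $a=\omega_s$, and it is $p^0_s$ otherwise.
- The laws $p^0_s$ and $p^1_s$ do not depend on $\omega$, and $\mathrm{KL}(p^0_s\|p^1_s)\le\kappa$ on $G$.

The error of a policy is

$$F=\frac1{|G|}\sum_{s\in G:\ \omega_s\ne\star}\big(1-\pi(\omega_s|s)\big).$$

The family is *hard* if $\kappa=O(\varepsilon^2/H^3)$ and there is a fixed distribution $\nu$ for which $F>1/40$ implies $\nu(v_*-v_\pi)>\varepsilon$.

The next lemma is an Assouad-type bound. Draw the coordinates $\omega_s$ independently. Each equals $\star$ with probability $1/2$, and is uniform on $\mathcal A$ otherwise.

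**LEMMA 5.** *If the expected number of queries at states of $G$ is at most $A|G|/(16\kappa)$, then $\mathbb P\{F>1/40\}>1/10$.*

PROOF. Let $N_{s,a}$ count the queries at $(s,a)$. Consider the joint law of the other coordinates of $\omega$, the learner's randomness and the answers. Denote it by $\mathbb P_{s,a}$ given $\omega_s=a$, and by $\mathbb P_{s,\star}$ given $\omega_s=\star$. By the chain rule,

$$\mathrm{KL}(\mathbb P_{s,\star}\|\mathbb P_{s,a})\le\kappa\,\mathbb E_{s,\star}N_{s,a}\le2\kappa\,\mathbb EN_{s,a}.$$

Pinsker's inequality gives $\mathbb E_{s,a}\pi(a|s)\le\mathbb E_{s,\star}\pi(a|s)+\sqrt{\kappa\,\mathbb EN_{s,a}}$. By Jensen's inequality, the average of the right side over $G\times\mathcal A$ is at most $1/A+1/4\le3/4$. Hence $\mathbb EF\ge1/8$. The claim follows because $F\le1$. □

### 5.2 Antichains

Choose a minimal state $z_0$ and a maximal state $z_1$ with $z_0<z_1$. If $\mathcal S$ is an antichain, choose any two distinct states instead. Put $\mathcal S^\circ=\mathcal S\setminus\{z_0,z_1\}$ and $\Gamma=\gamma/(1-\gamma^2)\in[H/3,H/2]$. Write $\delta_s$ for the point mass at $s$.

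**LEMMA 6.** *Every nonempty antichain $G\subseteq\mathcal S^\circ$ carries a hard family.*

PROOF. Give reward 1 at $z_1$ and 0 elsewhere, and let

$$p(\cdot|s,a)=\gamma\delta_s+(1-\gamma)\big[\phi(s,a)\delta_{z_1}+(1-\phi(s,a))\delta_{z_0}\big]. \tag{7}$$

Take $\phi=0$ at $z_0$ and $\phi=1$ at $z_1$, so both states are absorbing. Put $\tau=120\varepsilon/H\le1/4$. On $\mathcal S^\circ$, let $\phi(s,a)=1/2+\tau$ if $s$ lies strictly above a state of $G$, or if $s\in G$ and $a=\omega_s$. Otherwise let $\phi(s,a)=1/2$.

Each $\phi(\cdot,a)$ is nondecreasing, so (1) holds. The divergence is $-\ln(1-4\tau^2)/(2H)\le4\tau^2/H$. On $\mathcal S^\circ$ one has $v_\pi(s)=\Gamma\sum_a\pi(a|s)\phi(s,a)$. For $\nu$ uniform on $G$, this gives $\nu(v_*-v_\pi)=\Gamma\tau F\ge40\varepsilon F$. □

### 5.3 Ladders

In (7), the hidden action changes the value of its own state by order $\varepsilon$. Only about $H/\varepsilon$ such changes fit along a chain. To reach $H^2/\varepsilon$, the process must move among many states and gain only $\varepsilon/H$ at each. The following structure supports such a walk. Write $w_j=d_j-d_{j-1}$.

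**LEMMA 7.** *There are $w_j$ disjoint chains of $j$ states with the following property. If $X_i$ is the set of their $i$-th smallest states, then $s\in X_i$, $s'\in X_{i'}$ and $s<s'$ imply $i<i'$.*

PROOF. Take a set $X$ of size $d_j$ with no chain of $j+1$ states. Let the height of $s\in X$ be the largest size of a chain in $X$ with top $s$. Heights increase strictly along the order. Draw an arc from $s$ to $s'$ when $s<s'$ and their heights differ by one. The chains of $j$ states in $X$ are then the paths from height 1 to height $j$.

Deleting a set that meets all these paths leaves at most $d_{j-1}$ states, so such a set has at least $w_j$ states. Menger's theorem gives $w_j$ disjoint paths. □

Define $k_0=\lfloor H\rfloor\cdot\lfloor H/(4000\varepsilon)\rfloor$.

**LEMMA 8.** *If $16\le j\le k_0$ and $w_j\ge1$, there is a hard family with $|G|\ge jw_j/8$.*

PROOF. *Levels.* Set

$$m=\min\{\lfloor H\rfloor,j\},\quad b=\lfloor j/m\rfloor,\quad\ell=mb,\quad\rho=\frac mH,\quad\tau=\frac{2000\,b\,\varepsilon}{H}.$$

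Then $m\ge2$, $\ell\ge j/2\ge8$, $\rho\le1$ and $\tau\le1/2$. Keep the levels $X_1,\dots,X_\ell$ of Lemma 7, and let $\nu$ be uniform on their union. The chains match consecutive levels, so the uniform laws on the levels are increasing for $\preceq$. Extend the level index to all of $\mathcal S$ by

$$\lambda(s)=\min\big\{\ell,\ 1+\max\{i\le\ell:\ s'<s\text{ for some }s'\in X_i\}\big\},\qquad\max\emptyset=0.$$

The function $\lambda$ is nondecreasing and equals $i$ on $X_i$. Moreover,

$$s\in X_i,\ \ i<\ell,\ \ s<s'\quad\Longrightarrow\quad\lambda(s')\ge i+1. \tag{8}$$

*Dynamics.* Group the levels into $m$ consecutive blocks of $b$ levels, numbered $0,\dots,m-1$. Let $K_i$ be the law of a state drawn in three stages:

1. draw $U$ uniformly from $[(i-1)/\ell,\,i/\ell]$;
2. draw $W\sim\mathrm{Bin}(m-1,U)$;
3. draw a uniform state of block $W$.

Then $K_i\preceq K_{i+1}$. Let $G$ be the union of the levels whose interval for $U$ lies in $[1/4,3/4]$. There are at least $\ell/2-2\ge\ell/4$ such levels, so $\nu(G)\ge1/4$ and $|G|\ge jw_j/8$. With $i=\lambda(s)$, define

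$$r(s)=\frac{i-1/2}{\ell},\qquad p^0_s=(1-\rho)\delta_s+\rho K_i,$$

$$p^1_s=(1-\rho)\delta_s+\rho\big[(1-\tau)K_i+\tau K_{i+1}\big]\qquad(s\in G).$$

Let $s<s'$. By (8), the component of weight $\rho$ at $s$ is dominated by $K_{\lambda(s')}$. That law is in turn dominated by the component of weight $\rho$ at $s'$. So (1) holds for every $\omega$.

*Divergence.* Consider a level $i$ of $G$. Couple $U$ with $U+1/\ell$, and use joint convexity and data processing for $\chi^2$:

$$\chi^2(K_{i+1}\|K_i)\le\max_{1/4\le x\le3/4}\Big(1+\frac1{\ell^2x(1-x)}\Big)^{m-1}-1\le\frac{11m}{\ell^2}.$$

The last step uses $16m/(3\ell^2)\le1$. The mixture in $p^1_s$ is at least $K_i/2$. Joint convexity of KL and the bound $\mathrm{KL}\le\chi^2$ therefore give

$$\mathrm{KL}(p^0_s\|p^1_s)\le2\rho\tau^2\cdot\frac{11m}{\ell^2}=\frac{22\tau^2}{Hb^2}=:\kappa=O(\varepsilon^2/H^3).$$

*Loss.* Let $P^0$ be the matrix with rows $p^0_s$. If the state has law $\nu$, then $U$ is uniform on $[0,1]$, so $W$ is uniform on $\{0,\dots,m-1\}$. Hence $\nu P^0=\nu$.

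Block $W$ has mean reward $(W+1/2)/m$. It follows that

$$K_ir-\tfrac12=\Big(1-\frac1m\Big)\Big(\frac{i-1/2}\ell-\frac12\Big),\qquad P^0\big(r-\tfrac12\big)=\gamma\big(r-\tfrac12\big).$$

The value function of $P^0$ is therefore $\bar v=H/2+(r-1/2)/(1-\gamma^2)$. Relative to $\bar v$, the hidden action gains the same amount at every $s\in G$:

$$\alpha=\gamma(p^1_s-p^0_s)\bar v=\frac\gamma{1+\gamma}\cdot\frac{\tau(m-1)}{\ell}\ge\frac{\tau}{6b}=\frac{1000\,\varepsilon}{3H}.$$

Let $f_\pi(s)=\pi(\omega_s|s)$ if $s\in G$ and $\omega_s\ne\star$, and let $f_\pi(s)=0$ otherwise. Then $r+\gamma P_\pi\bar v=\bar v+\alpha f_\pi$, so

$$v_\pi=\bar v+\alpha\sum_{t\ge0}\gamma^tP_\pi^tf_\pi .$$

Each row of $P_\pi$ equals $p^0_s$ or is a mixture of $p^0_s$ and $p^1_s$. By the chain rule and Pinsker's inequality, $\nu P_\pi^t$ is within total variation $\sqrt{t\kappa/2}$ of $\nu(P^0)^t=\nu$. Also $\sum_t\gamma^t\sqrt t\le H^{3/2}$. Hence

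$$\big|\nu(v_\pi-\bar v)-\alpha H\,\nu f_\pi\big|\le\alpha H\sqrt{H\kappa/2}.$$

Compare $\pi$ with a policy that always plays the hidden action where one exists:

$$\nu(v_*-v_\pi)\ge\alpha H\big(F/4-\sqrt{2H\kappa}\big).$$

For small $c_1$, the term $\sqrt{2H\kappa}=O(\varepsilon/H)$ is at most $1/320$. Then $F>1/40$ gives a loss above $\alpha H/320>\varepsilon$. □

### 5.4 Adaptive and Non-adaptive Learners

A learner is *non-adaptive* if it chooses its list of queries, possibly at random, before seeing any answer. Synchronous sweeps and uniformly random queries are examples.

**THEOREM 3.** *Let $n\ge3$, $A\ge2$, $3/4\le\gamma<1$ and $0<\varepsilon\le c_0H$, and fix any state $s_0$. Suppose that on every monotone MDP a learner makes at most $N$ queries and, with probability at least $9/10$, returns a policy with $v_\pi(s_0)\ge v_*(s_0)-\varepsilon$. Then*

*i. $N=\Omega\big(A\,d_kH^3/(\varepsilon^2(1+\ln k))\big)$;*

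*ii. if the learner is non-adaptive, $N=\Omega(AnH^3/\varepsilon^2)$.*

PROOF. Use the previous subsections with discount $\gamma^2\ge1/2$ and accuracy $2\varepsilon$. The corresponding horizon lies in $[H/2,H]$, so they apply when $c_0\le c_1/4$. The corresponding $k_0$ satisfies $k_0\le k=O(k_0)$.

Given a hard family for these parameters, replace every transition law $p$ by $\gamma p+(1-\gamma)\nu$ and use discount $\gamma$. This preserves monotonicity and does not increase the divergence. Substitution in the Bellman equation shows that the new values are

$$v'_\pi=v_\pi+\gamma\,\nu v_\pi .$$

So $F>1/40$ now implies a loss above $2\gamma\varepsilon>\varepsilon$ at every state, including $s_0$. By Lemma 5, the expected number of queries that the learner makes in $G$ must be

$$\Omega(A|G|H^3/\varepsilon^2). \tag{9}$$

i. Choose $j\le k_0$ maximizing $jw_j$. Then

$$d_{k_0}=\sum_{i\le k_0}w_i\le(1+\ln k_0)\,jw_j,$$

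and $d_k=O(d_{k_0})$ by subadditivity. If $j\ge16$, Lemma 8 gives a hard family with $|G|\ge jw_j/8$. If $j<16$, apply Lemma 6 to a largest antichain of $\mathcal S^\circ$. Its size is at least $\max\{1,d_1-2\}\ge d_1/3\ge jw_j/48$, since $w_j\le d_1$. In both cases (9) proves the claim.

ii. The law of the queries does not depend on the MDP. Some $s\in\mathcal S^\circ$ receives at most $N/(n-2)$ queries in expectation. Apply Lemma 6 and (9) with $G=\{s\}$. □

*Remark.* With a single action, the value function can be estimated by one pass of REFINE with $\theta=\varepsilon/2$. The labels are Monte Carlo lower estimates accurate to $\varepsilon/2$, each costing $\tilde O(H^3/\varepsilon^2)$ queries. On a chain the total is $\tilde O(H^4/\varepsilon^3)$. On long chains, control is therefore harder than evaluation by a factor $H$, up to logarithms.

Theorem 2 of [1] states the convergence of OQL under the weaker hypothesis that $q_*$ is monotone. The following result, proved in Appendix B, shows that the two hypotheses lead to different sample complexities.

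**PROPOSITION 1.** *Let $A=2$, $3/4\le\gamma<1$ and $0<\varepsilon\le c_0H$. There is a chain with $O(H^7/\varepsilon^3)$ states on which the following holds. A learner that returns a policy $\varepsilon$-optimal at all states with probability at least $9/10$, on every MDP whose functions $q_*(\cdot,a)$ are nondecreasing, needs $\Omega(H^7/\varepsilon^3)$ queries.*

## 6 EDGE DEVICE MODEL

The device of [1] has state $(x,e,z)$, with age $x\in\{1,\dots,M\}$, battery level $e\in\{0,\dots,B\}$ and polling indicator $z\in\{0,1\}$. Take the dynamics of the Bellman equation in Sec. 3.1 of [1]. For harvest $h$ and processing cost $c$, with brackets denoting clipping, the pair $(x,e)$ moves to

- $([x+1]_M,[e+h]_B)$ if the device waits;
- $(1,[e+h-c]_B)$ if it processes locally;
- $(1,[e+h]_B)$ if it is polled, in which case the two actions are identified.

Order the states by $(x,e,z)\le(x',e',z')$ when $x\ge x'$, $e\le e'$ and $z=z'$. The three maps preserve the order on $(x,e)$. The laws of $h$, $c$ and the next polling indicator do not depend on $(x,e)$. The reward is nonincreasing in $x$ and nondecreasing in $e$. After rescaling the rewards to $[0,1]$, the device is thus a monotone MDP.

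**COROLLARY 1.** *Let $L_-=\min\{M,B+1\}$ and $L_+=\max\{M,B+1\}$. Under the conditions of Theorem 1, the minimax cost over all monotone two-action MDPs on this state space is*

$$\tilde\Theta\Big(L_-\min\Big\{L_+,\frac{H^2}\varepsilon\Big\}\frac{H^3}{\varepsilon^2}\Big).$$

*In particular, BQL learns an $\varepsilon$-optimal device policy within this budget.*

PROOF. The states split into $2L_-$ chains of size $L_+$, so $d_k\le2L_-\min\{L_+,k\}$. They also split into $M+B\le2L_+$ antichains, according to the value of $e-x$. Taking the $k$ largest, or all of them, gives $d_k\ge L_-\min\{L_+,k\}$. □

The lower bound concerns learners that know only the order. A learner that also knows the form of the three maps may do better. The experiments of [1] have $M,B\le25$ and $\gamma\ge0.9$, so $d_k=n$ there for every $\varepsilon\le1$. The worst-case gain of Theorem 1 appears only on longer grids and does not explain the gains measured in those experiments.

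For $m$ devices with the coordinatewise order, the joint state space splits into at most $m(M+B)$ antichains. Hence $d_k\ge n/(m(M+B))$, which is exponential in $m$. Monotonicity alone therefore does not make the joint problem tractable. Further structure is needed, such as the state-independent polling that decouples the devices in [1].

## 7 CONCLUSIONS

For monotone MDPs with a simulator, and in the parameter range of Theorem 1, the effective number of states is the Greene–Kleitman number $d_{\lceil H^2/\varepsilon\rceil}$, up to logarithmic factors. An order projection attains this rate when it is combined with adaptive sampling and variance reduction. With queries fixed in advance, the worst-case cost remains linear in the number of states.

The logarithmic factors have not been optimized, and the upper bound is proved only for $\varepsilon\le1$. The sharp horizon exponent when only $q_*$ is monotone is not determined here. Neither is the cost of learning along a single trajectory, to which only the lower bound in Theorem 3.i is known here to apply.

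## A ACCURACY OF THE LABELS

This section proves Lemma 4. Imagine that an independent reference batch is drawn for every phase and pair, and an independent step batch for every step and pair. BQL reads only some of them. Each reference batch is independent of the $v^0$ of its phase. Each step batch is independent of the $(v^0,v)$ of its step.

Condition on $v^0$ and suppose $0\le v^0\le H$, so that $Y\in[0,H]$. Let $\sigma$ be the standard deviation of $Y$. By Bernstein's inequality and by Theorem 10 of [18], respectively, each of the bounds

$$|\bar Y-\mathbb EY|\le\sigma\sqrt{\frac{2\Lambda}{m_1}}+\frac{2H\Lambda}{3m_1}\le\beta\sigma+\frac{H\beta^2}3,\qquad|\hat\sigma-\sigma|\le H\sqrt{\frac{2\Lambda}{m_1-1}}\le H\beta$$

fails with probability at most $2e^{-\Lambda}$.

Next condition on $(v^0,v)$ and suppose $0\le v-v^0\le u$. By Hoeffding's inequality, the bound

$$|\bar Z-P(v-v^0)(\hat s,a)|\le\frac u{20H}$$

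fails with probability at most $2e^{-\Lambda}$.

The probability that any of these bounds fails while its range condition holds is at most $nAJ(4+2T)e^{-\Lambda}\le\delta$. Exclude this event and consider a step satisfying (4). Both range conditions hold there, and substitution in (3) gives

$$\mathcal Tv(\hat s,a)-2\beta\sigma-4H\beta^2-\frac u{10H}\ \le\ y\ \le\ \mathcal Tv(\hat s,a). \tag{10}$$

This proves i.

For ii, let $s\le\hat s$ and let $\Delta\ge0$ be as in Lemma 1. The reward has standard deviation at most $1/2$. The functions $v-v^0$ and $v_*-v$ take values in $[0,u]$, so their standard deviations are at most $u/2$. The triangle inequality and Lemma 1 give

$$\sigma\le\tfrac12+\tfrac u2+\sigma_v(\hat s,a)\le\tfrac12+u+\sigma_{v_*}(s,a)+2\sqrt{H\Delta}.$$

Insert this in (10) and write $\mathcal Tv(\hat s,a)=\mathcal Tv(s,a)+\Delta$. Since $\Delta-4\beta\sqrt{H\Delta}\ge-4H\beta^2$, it follows that $y\ge\mathcal Tv(s,a)-\mathrm{err}(s,a)$. □

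## B MONOTONE Q-FUNCTION WITH ARBITRARY DYNAMICS

This section proves Proposition 1. Let $\mathcal A=\{0,1\}$ and $\eta=640\varepsilon/H$, with $c_0$ small enough that $\eta\le1/100$. Put

$$m=\lfloor\Gamma/(16\eta)\rfloor,\qquad\kappa=192\eta^2/H^3,\qquad n_0=\lceil2/\kappa\rceil .$$

*Construction.* The chain has bottom $z_0$, top $z_1$ and $m$ consecutive blocks between them. Use the rewards and transitions of (7), but inside the blocks replace $\delta_s$ by the point mass at a *target* $t(s,a)$. The Bellman equation there reads

$$q_*(s,a)=\gamma^2v_*(t(s,a))+\gamma\phi(s,a). \tag{11}$$

One may therefore prescribe $q_*$ and the targets and define $\phi$ by (11), provided that $\phi\in[0,1]$.

Let $\omega\in\{0,1\}^m$ and $b_i=\Gamma/4+4(i-1)\eta$. In increasing order, block $i$ consists of:

- a state $y_i$, which is its own target and has both Q-values equal to $b_i$;
- a state $y'_i$, which is its own target and has both Q-values equal to $b_i+2\eta\omega_i$;
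- $n_0$ *ordinary* states. There, action 0 has target $y_i$ and Q-value $b_i+3\eta$. Action 1 has target $y'_i$ and Q-value $b_i+2\eta+2\gamma^2\eta\omega_i$.

Both functions $q_*(\cdot,a)$ are nondecreasing. All values inside the blocks lie in $[\Gamma/4,\Gamma/2]$, and those of one block differ by at most $4\eta$. For any target $t$ in the same block, (11) thus gives

$$\phi=\frac{v_*(t)}\Gamma+\frac{q_*(s,a)-v_*(t)}\gamma\in\Big[\frac18,\frac58\Big].$$

At the ordinary states of block $i$, action $\omega_i$ is optimal by a margin of at least $\eta/8$.

*Information.* Only the transitions at $y'_i$ depend on $\omega_i$. There $\phi\in[1/4,1/2]$ changes by $2\eta/\Gamma$, so one query has divergence at most $\kappa$.

Suppose $N\le m/(4\kappa)$. Draw $\omega$ uniformly, and independently draw a uniform ordinary state $s$. Let $F$ be the probability that the returned policy gives to the wrong action at $s$, and let $N_i$ count the queries at $y'_i$. As in Lemma 5, the laws of the run given $\omega_i=0$ and given $\omega_i=1$ are within total variation $\sqrt{\kappa\,\mathbb EN_i}$. Hence

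$$\mathbb EF\ge\tfrac12\big(1-\sqrt{\kappa N/m}\big)\ge\tfrac14 .$$

*Loss.* Now modify the MDP by making $s$ its own target for both actions, keeping $q_*$ unchanged. The runs on the two MDPs can be coupled to coincide unless $s$ is queried, which has probability at most $N/(mn_0)\le1/8$. In the modified MDP, therefore, $\mathbb EF\ge1/8$ and $\mathbb P\{F>1/40\}>1/10$. On that event,

$$v_*(s)-v_\pi(s)\ge\frac{F\eta/8}{1-\gamma^2}>\frac{\eta H}{640}=\varepsilon .$$

A successful learner thus needs $N>m/(4\kappa)=\Omega(H^7/\varepsilon^3)$. The chain has $m(n_0+2)+2=O(H^7/\varepsilon^3)$ states. □
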